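\documentclass[aps,prd,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{{\rm SO}}
\newcommand{\SU}{{\rm SU}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Nonzero Chiral Condensate of Quenched $\SO(N)$ Lattice Gauge Theories\\ in Two and More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that quenched lattice gauge theory with staggered quarks in the vector representation of $\SO(N)$, $N\ge3$, has a nonzero chiral condensate in every dimension $d\ge2$. This holds in the strong coupling limit and at every finite value of the inverse coupling, and it includes two-color QCD with adjoint quarks. The lower bound is uniform in the quark mass $0<m\le1$ and in the size of the lattice, which is taken to be large and even. In two dimensions the order parameter of the quenched theory is therefore nonzero, although the Mermin-Wagner-Coleman theorem predicts zero for dynamical quarks. The proof relates the condensate to sign changes of the determinant of the chiral block of the Dirac operator. The bound is at fixed lattice spacing, and it does not decide whether the small eigenvalues belong to localized or to extended states.
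\end{abstract}
\maketitle

\section{Introduction}

The order parameter of chiral symmetry breaking in a lattice gauge theory with Dirac operator $D$ is
\begin{equation}\label{order}
\Sigma=\lim_{m\to0}\lim_{V\to\infty}\frac1V\,\E\tr\frac1{D+m}.
\end{equation}
According to Banks and Casher \cite{BC} it is $\pi$ times the spectral density at the origin per unit volume. In the quenched theory the average is taken with the gauge action alone, so that Eq.~\eqref{order} is a property of a random hopping operator.

In two dimensions the Mermin-Wagner-Coleman theorem \cite{MWC} forbids the breaking of the compact chiral symmetry of dynamical quarks. Kieburg, Verbaarschot and Zafeiropoulos \cite{KVZ} nevertheless found that quenched two-dimensional lattice Dirac spectra follow chiral random matrix theory about as well as four-dimensional ones. Their main open question was whether the noncompact symmetry of the generating function of the quenched spectrum can be broken in two dimensions, as happens in hyperbolic spin models \cite{NS}. The order parameter of this symmetry is the quenched condensate. Field theoretical arguments predict that it is nonzero, and even infinite \cite{Smilga,Gade}, and simulations of the quenched Schwinger model point the same way \cite{KN}. For real hopping matrices, see the simulations in Refs.~\cite{EHN,Adam} and the anomaly argument in Ref.~\cite{Panahi}.

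Rigorous results concern other situations. Reflection positivity gives a condensate for dynamical quarks at infinite coupling in $d\ge4$ \cite{SS}, and the hyperbolic sigma model is ordered in $d\ge3$ \cite{SZ}. The inequalities of Vafa and Witten \cite{VW} force small eigenvalues, but too few for a condensate. Wegner's lower bound on the density of states \cite{Wegner} needs a random diagonal potential, which chiral symmetry forbids. We know of no published proof that the quenched staggered condensate is nonzero for a fixed gauge group, in two or in higher dimensions.

In this paper we give such a proof for all $d\ge2$ and all couplings, when the quarks are in the vector representation of $\SO(N)$ with $N\ge3$. For $N=3$ this is QCD with two colors and adjoint quarks, one of the theories of Ref.~\cite{KVZ}. Complex and pseudo-real quarks, and adjoint quarks with three or more colors, are not covered.

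The chiral block $W$ of the Dirac operator is real. If $\det W$ changes sign when a few links are rotated, an eigenvalue passes through zero and contributes to the condensate. The difficulty is that this can fail on arbitrarily large regions. Orthogonal links admit no compactly supported zero modes, and the surroundings of a region can freeze $\det W$ there, as in the frozen phase of a dimer model \cite{KOS}. We show that freezing is the only obstruction. We also show that the ratio of the local condensates on the two sublattices grows exponentially across a frozen region. The resonances at which this growth ends are enhanced by the same ratio, and this compensates for their rarity. The proof borrows ideas from fractional moment and resonance arguments for random operators \cite{AM}, from the Lee-Yang theorem \cite{LY}, and from the mass transport principle \cite{BLPS}.

In Section~\ref{sec:model} we define the model and state the result. The dependence of the resolvent on the links at one site is analyzed in Section~\ref{sec:site}. In Section~\ref{sec:limit} we assume that the condensate vanishes and construct a limiting propagator, and in Section~\ref{sec:frozen} we show that it cannot exist. Concluding remarks are made in Section~\ref{sec:concl}. Three lemmas are proved in the appendices.

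\section{Lattice Dirac Operator with Real Quarks}\label{sec:model}

\subsection{General lattice model}

Let $\Lambda$ be a periodic lattice with even sides $L_1,\dots,L_d$ and $V$ sites. The gauge group is a compact connected Lie group with a representation $\varrho$ whose image is $\SO(N)$, $N\ge3$. Examples are $\SO(N)$ itself, the adjoint representation of $\SU(2)$ and the sextet of $\SU(4)$. The links have the distribution
\begin{equation}\label{gibbs}
\frac1{\mathcal Z}\exp\Big[\sum_{P}\beta(U_P)\Big]\prod_e dU_e ,
\end{equation}
where $U_P$ is the plaquette and $\beta$ is any continuous real class function. This includes the Wilson action at every coupling. The strong coupling limit is $\beta=0$. We use only two properties of this measure:
\begin{itemize}
\item Given all other links, any $k$ links have a density between $\kappa^{-k}$ and $\kappa^k$ with respect to the Haar measure, where $\kappa$ depends only on $\beta$ and $d$.
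\item Links that share no plaquette are independent given all other links.
\end{itemize}

The staggered Dirac operator is
\begin{equation}
D_{vv'}=\sum_{\mu=1}^d(-1)^{v_1+\dots+v_{\mu-1}}\big[\varrho(U_\mu(v))\,\delta_{v+e_\mu,v'}-\varrho(U_\mu(v'))^T\delta_{v-e_\mu,v'}\big].
\end{equation}
Its symmetry class is BDI \cite{KVZ,KW}. We write $x$ for sites of one sublattice $A$, $y$ for sites of the other sublattice $B$, and $v$ for either. Then
\begin{equation}
D=\begin{pmatrix}0&-W^T\\W&0\end{pmatrix},\qquad
\frac1{D+m}=\begin{pmatrix}R_A&G\\-G^T&R_B\end{pmatrix},
\end{equation}
with $R_A=m(m^2+W^TW)^{-1}$, $R_B=m(m^2+WW^T)^{-1}$ and $G=W^T(m^2+WW^T)^{-1}$. For a link $e=(x,y)$ the block $W_e=W_{yx}$ ranges over one component of ${\rm O}(N)$. It never matters which one, so antiperiodic boundary conditions are also allowed. We put $G_e=G(x,y)$. The local condensate $s(v)>0$ is the trace of the diagonal block of $(D+m)^{-1}$ at $v$, and
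\begin{equation}
\Sigma_\Lambda(m)=\frac1V\,\E\tr\frac1{D+m}=\frac1V\sum_v\E\,s(v).
\end{equation}
Every statement below has a counterpart with $A\leftrightarrow B$, $W\to W^T$ and $G\to G^T$.

\subsection{Main result}

\begin{theorem}\label{main}
Let $d\ge2$ and $N\ge3$, and fix the action \eqref{gibbs}. There are $c>0$ and $L_0$ such that
\begin{equation}
\Sigma_\Lambda(m)\ge c
\end{equation}
for all $0<m\le1$ and all lattices with even sides $L_\mu\ge L_0$.
\end{theorem}

Since the bound is uniform, it holds for either order of the limits in Eq.~\eqref{order}. In any thermodynamic limit, let $\mathcal N(\lambda)$ be the number of eigenvalues of $iD$ in $[-\lambda,\lambda]$ per site. Then $\limsup_{\lambda\to0}\mathcal N(\lambda)/\lambda\ge2c/\pi$. If the spectral density has a limit at the origin, finite or infinite, that limit is at least $c/\pi$.

The theorem also applies to the naive two-dimensional operator of Ref.~\cite{KVZ}, with Haar distributed $\SU(2)$ links and adjoint quarks. At fixed $m$ the function $m/(m^2-D^2)$ is a uniform limit of polynomials in $D$, and on a bounded region the naive operator is equivalent to two staggered ones. Its condensate therefore has a thermodynamic limit that does not depend on the parities of $L_1$ and $L_2$, and this limit is at least $2c$ for all $0<m\le1$.

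\subsection{Averages of polynomials}

From now on $c$ and $C$ denote positive constants that do not depend on $m$ or $\Lambda$. Let $P\not\equiv0$ be a polynomial of given degree in the entries of $k$ links. There are $a>0$ and $C$, depending only on $N$, $k$ and the degree, such that the Haar average satisfies
\begin{equation}\label{poly}
\int|P|^{-a}\le C\,(\sup|P|)^{-a}.
\end{equation}
Indeed, in Euler angles $P$ is a trigonometric polynomial and the Haar measure has a bounded density. For one angle, Eq.~\eqref{poly} follows by factorizing $P$. For several angles it follows by induction, since the supremum over the first angle bounds every Fourier coefficient in that angle. By the first property of the measure, Eq.~\eqref{poly} also holds for conditional averages in the ensemble \eqref{gibbs}.

\section{The Resolvent at a Single Site}\label{sec:site}

\subsection{Dominated planes}

Fix $y\in B$, and let $\E_y$ be the average over the $2d$ links at $y$ given all other links. A vector $\psi\in(\R^N)^{2d}$ has one \emph{leg} $\psi_e$ for each of these links. We write $u\psi=\sum_eW_e\psi_e$, so that $u$ is the block row of $W$ at $y$. For an $N$-dimensional subspace $Z$, identified with an orthonormal basis, put
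\begin{equation}
q_Z(u)=\det(uZ),\qquad Q_e(\psi)=|\psi_e|^2-\Big|\sum_{f\ne e}W_f\psi_f\Big|^2 .
\end{equation}
We say that $Z$ is \emph{dominated} by $e$ if $\sum_{f\ne e}|\psi_f|\le|\psi_e|$ for all $\psi\in Z$. The dominated planes form a compact set. A subspace is \emph{rigid} if there are two legs such that all its vectors have equal length on these legs and vanish on the others. A function \emph{changes sign at} $u$ if it takes both signs in every neighborhood of $u$. The following lemma holds for any number $k\ge2$ of legs and is proved in Appendix~\ref{appA}.

\begin{lemma}\label{planes}
(a) The function $q_Z$ takes both signs if and only if $Z$ is not dominated. If $q_Z\equiv0$, then $Z$ is rigid and $uZ$ has rank $N-1$ for almost all $u$.

(b) If $Z$ is dominated and $Q_e$ vanishes on $Z$ for all $u$, then $Z$ is rigid and $e$ is one of its two legs.

(c) Let $Z$ be not dominated, and let $Z_-\subset Z\subset Z_+$ have dimensions $N-1$, $N$, $N+1$. Then $q_Z$ changes sign at some $u$ that is injective on $Z_-$, and also at some $u$ with $uZ_+=\R^N$.

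(d) Let $M_1,M_2$ be $N\times N$ matrices without a common kernel. Then $\det(M_1+TM_2)$ avoids one of the two signs on the ball $\|T\|\le1$ if and only if $|M_2\chi|\le|M_1\chi|$ for all $\chi$.
\end{lemma}

\subsection{Resonances}

Let $W'$ be $W$ without its block row $y$. Let $\psi$ be a centered Gaussian field on $A$ with covariance $m(m^2+W'^TW')^{-1}$, and let $\Gamma$ be the covariance of its restriction to the neighbors of $y$. Neither depends on $u$. Put $z=u\psi+z_0$, where $z_0$ is an independent Gaussian vector with covariance $m$. The formula for the inverse of a finite rank perturbation gives
\begin{equation}\label{cavity}
R_B(y,y)=(m+u\Gamma u^T)^{-1},\qquad \E[\psi_x|z]=G(x,y)z,\qquad {\rm Cov}(\psi|z)=R_A .
\end{equation}
We define
\begin{equation}
S_y=\sum_{x\sim y}W_{yx}R_A(x,x)W_{yx}^T,\qquad \tr S_y=\sum_{x\sim y}s(x),\qquad \varepsilon_y^2=s(y)\tr S_y .
\end{equation}
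Let $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of $\Gamma$. Let $Z_-$, $Z$ and $Z_+$ be the spans of the first $N-1$, $N$ and $N+1$ eigenvectors. Since $\|W\|\le2d$ and $m\le1$, we have $\Gamma\ge cm$ and $s(x)\ge cm$. With $q=q_Z(u)$,
\begin{equation}\label{two}
\gamma_{N+1}\le\tr S_y\le\frac{C\gamma_{N+1}}{q^2},\qquad \frac c{\gamma_N}\le s(y)\le\frac C{\gamma_Nq^2}.
\end{equation}
The lower bounds follow from interlacing. The first upper bound follows by estimating $\psi$ by $Z(uZ)^{-1}z$, and the second by keeping only the part of $\Gamma$ on $Z$.

On the neighbors of $y$ we have $G(\cdot,y)=\Gamma u^TR_B(y,y)$ and $uG(\cdot,y)=1-mR_B(y,y)$. Hence, with $\Pi$ the projection on $Z^\perp$,
\begin{equation}\label{close}
\|\Pi G(\cdot,y)\|\le C\varepsilon_y^2,\qquad \|1-uG(\cdot,y)\|\le C\varepsilon_y^2 .
\end{equation}
For small $\varepsilon_y$ the columns of $G(\cdot,y)$ thus span a plane close to $Z$. Let $\iota_y$ be the distance of $Z$ from the set of dominated planes.

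\begin{lemma}\label{res}
There is $\theta_0>0$ such that for $|\theta|\le\theta_0$ and $\delta>0$,
\begin{equation}
\E_y\Big[\Big(\frac{\tr S_y}{s(y)}\Big)^{\theta/2}1_{\{\varepsilon_y+\iota_y\ge\delta\}}\Big]\le C_\delta\,\E_y\big[\tr S_y+s(y)\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $w^2=\tr S_y/s(y)$. If $\varepsilon_y\ge\delta/2$, we use $w^\theta\le w+w^{-1}=(\tr S_y+s(y))/\varepsilon_y$.

It remains to consider $\iota_y\ge\delta/2$, a condition that does not involve $u$. The flags $(Z_-,Z,Z_+)$ that satisfy it form a compact set. It therefore suffices to find constants that are uniform near each flag.

Put $t^2=\gamma_{N+1}/\gamma_N\le1$ and $\bar w^2=\gamma_N\gamma_{N+1}$. In a small ball around either point of Lemma~\ref{planes}(c), the Lipschitz function $q$ takes both signs. The set $\{|q|\le t\}$ therefore has measure at least $ct$ in this ball, also for nearby flags.

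On this set near the first point, a unit vector $\chi\perp uZ_-$ satisfies $\chi^T(m+u\Gamma u^T)\chi\le C(\gamma_Nq^2+\gamma_{N+1})$. Hence $s(y)\ge c/\gamma_{N+1}$ there, and $\E_ys(y)\ge c/\bar w$.

Near the second point, let $\nu\in Z_+$ be a unit vector with $u\nu=0$. By Cramer's rule its component orthogonal to $Z$ is $O(|q|)$. The conditional covariance on the neighbors of $y$ is $(\Gamma^{-1}+u^Tu/m)^{-1}$, so that $\tr S_y\ge(\nu^T\Gamma^{-1}\nu)^{-1}\ge c\gamma_N$ when $|q|\le t$. Hence $\E_y\tr S_y\ge c\bar w$.

Finally, Eqs.~\eqref{two} and \eqref{poly} give $\E_yw^\theta\le C_\delta\bar w^\theta\le C_\delta(\bar w+\bar w^{-1})$.
\end{proof}

\subsection{Bounds on the propagator}

Let $\lambda_2(S_y)$ be the second largest eigenvalue of $S_y$, and let $g_2(x,y)$ be the second largest singular value of $G(x,y)$.

\begin{lemma}\label{prop}
(a) For all $x\in A$ and $y\in B$ there is a variable $\Xi_{xy}$ with $\E_y\Xi_{xy}^a\le C$, for a fixed $a>0$, such that
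\begin{equation}\label{master}
\|G(x,y)\|^2\lambda_2(S_y)+g_2(x,y)^2\tr S_y\le\Xi_{xy}^2\,s(x).
\end{equation}
(b) For $0<t<1$, the conditional probability that $\lambda_2(S_y)\le t^2\tr S_y$, $\varepsilon_y\le t$ and $\min_{x\sim y}s(x)\ge t^{1/4}\tr S_y$ all hold is at most $Ct^{1/2}$.
\end{lemma}

\begin{proof}
(a) The field $\xi=\psi-G(\cdot,y)z$ has covariance $R_A$ and is independent of $z$. Under a variation of $u$,
\[
\delta\xi_x=-G(x,y)\,\delta u\,\xi+(\text{a linear function of }z),
\]
and the two terms are orthogonal in the Gaussian $L^2$ space. We rotate each link at $y$ with each generator of ${\rm so}(N)$ and add the squares. This gives
\[
\|\nabla\xi_x\|^2\ge\tr G(x,y)(\tr S_y-S_y)G(x,y)^T .
\]
The right hand side bounds each of the two terms on the left of Eq.~\eqref{master}. Now $\|\xi_x\|^2=s(x)$, and $\xi_x$ is a vector valued polynomial in $u$ divided by a scalar one, both of bounded degree. The gradient of such a polynomial is bounded by a constant times its supremum. By Eq.~\eqref{poly}, $\Xi_{xy}=2\|\nabla\xi_x\|/\|\xi_x\|$ has a bounded fractional moment.

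(b) Restrict $\psi$ and $\xi$ to the neighbors of $y$. The space $Z+\R\Pi\psi$ has dimension at most $N+1$ and does not depend on $u$. The distance of $\xi$ from it is at most $|\Pi G(\cdot,y)z|$, whose mean square is at most $C\gamma_{N+1}^2s(y)\le C\varepsilon_y^2\tr S_y$.

Let $t$ be small and let $u$ be in the event under consideration. With Gaussian probability at least $1/2$, this space then contains a unit vector whose legs have length at least $ct^{1/8}$ and are mapped by the $W_e$ to within $Ct$ of a common line. Cover its unit sphere by $Ct^{-N}$ balls of radius $t$. For each ball, the probability that three legs are aligned in this way is at most $(Ct^{7/8})^{2N-2}$. The product of these two numbers is at most $Ct^{1/2}$ for $N\ge3$.
\end{proof}

\section{The Limit of a Vanishing Condensate}\label{sec:limit}

Suppose that Theorem~\ref{main} is false. Then there is a sequence of lattices and masses along which $\min_\mu L_\mu\to\infty$ and $\Sigma_\Lambda(m)\to0$.

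\subsection{Occupation numbers}

For a link $e$ let $\tau_e$ be the trace of the form $|\psi_1|^2-|\psi_2|^2$ on the plane $\{(G_e\chi,\chi-W_eG_e\chi)\}\subset\R^{2N}$. Equivalently,
\begin{equation}
\tau_e=\sum_{i=1}^N\frac{t_i^2-1}{t_i^2+1},
\end{equation}
where $t_1\ge\dots\ge t_N$ are the singular values, possibly infinite, of $G_e(1-W_eG_e)^{-1}=(1-G_eW_e)^{-1}G_e$. The definition is therefore symmetric in the two ends of the link. For a threshold $\delta\le1/2$ we define the occupation number $n_e$ to be $1$, $1/2$ or $0$ for $\tau_e>\delta$, $|\tau_e|\le\delta$ or $\tau_e<-\delta$, respectively.

If $n_e>0$, then $t_2\ge1/3$ because $N\ge3$, and hence $g_2\ge1/4$. Lemma~\ref{prop} then gives
\begin{equation}\label{mono}
n_{xy}>0\quad\Longrightarrow\quad\max_{x'\sim y}s(x')\le16\,\Xi_{xy}^2\,s(x).
\end{equation}

\subsection{A weighted ensemble}

For $e=(x,y)$ put
\begin{equation}
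w_e=\sqrt{s(x)/s(y)},\qquad w_y=\max_{e\ni y}w_e,\qquad w_x=\min_{e\ni x}w_e .
\end{equation}
Up to bounded factors, $w_y^2=\tr S_y/s(y)$ and $w_x^{-2}=\tr S_x/s(x)$. Fix a small $\theta>0$. We choose a gauge field together with a root site $v$, by multiplying the measure \eqref{gibbs} by $w_v^\theta$. Averages in this ensemble are denoted by $\langle\cdot\rangle$. Since $w_e^\theta+w_e^{-\theta}\ge2$, we can name the sublattices so that the normalization $\sum_v\E w_v^\theta$ is at least $V/2$.

By Eq.~\eqref{poly}, $\log w_v$ has exponential tails around its conditional mean when a fixed number of links is varied. This has the following consequence.

\medskip\noindent
($*$) Given the root and all but $k$ links, the density of these $k$ links relative to their conditional Gibbs distribution tends to $1$ in $L^2$ as $\theta\to0$. The convergence is uniform in everything except $k$.
\medskip

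\noindent
By the Cauchy-Schwarz inequality, Lemma~\ref{prop} thus remains true in the weighted ensemble, with $a/2$ in place of $a$ and the bound $Ct^{1/4}$ in part (b).

At fixed $\theta$, Lemma~\ref{res} shows that $\varepsilon_v+\iota_v\to0$ in probability along our sequence. We claim that $\delta\le\theta$ can be chosen so that, far enough along a subsequence,
\begin{equation}\label{cons}
{\rm Prob}\Big(\sum_{e\ni v}n_e\ne1\Big)\le\theta^2 .
\end{equation}
To see this, pass to a limit law of $(Z,u)$ at the root. In this law $Z$ is dominated, and $u$ has a conditional density. By Eq.~\eqref{close}, $\tau_e$ converges whenever $\psi\mapsto(\psi_e,\sum_{f\ne e}W_f\psi_f)$ is injective on $Z$, and its limit has the sign of the semidefinite form $Q_e$ on $Z$. For almost all $u$ there are two cases.
\begin{itemize}
\item If $Z$ is not rigid, Lemma~\ref{planes}(a,b) shows that one limit is positive and all others are negative.
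\item If $Z$ is rigid, the two legs of $Z$ have $\tau_e\to0$. The other legs have $\limsup\tau_e\le2-N$, because $uZ$ has rank at least $N-1$.
\end{itemize}
In both cases the occupation numbers eventually add up to one if $\delta$ is small enough. This proves Eq.~\eqref{cons}. For each $\theta$ we fix a member of the sequence that satisfies Eq.~\eqref{cons}, has sides larger than $1/\theta$, and has ${\rm Prob}(\varepsilon_v+\iota_v>\theta)\le\theta$.

Define $b_{ev}=|(w_e/w_v)^\theta-1|/\theta$. We group the terms of $\sum_e(n_e-1/2d)\,w_e^\theta$ once by their endpoint in $B$ and once by their endpoint in $A$, and subtract the two results. Because $w_x\le w_e\le w_y$, this gives
\begin{equation}\label{transport}
\Big\langle\sum_{e\ni v}\Big(\frac1{2d}-n_e\Big)b_{ev}\Big\rangle\le\frac1\theta\Big\langle\Big|\sum_{e\ni v}n_e-1\Big|\Big\rangle\le2d\,\theta .
\end{equation}
By Eq.~\eqref{mono} and its counterpart on $A$, $\langle(n_eb_{ev})^2\rangle$ stays bounded as $\theta\to0$. Therefore
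\begin{equation}\label{grad}
\Big\langle\sum_{e\ni v}b_{ev}\Big\rangle\le C .
\end{equation}

Equation~\eqref{grad} has two consequences. First, the ratios $w_e/w_v$ are tight as $\theta\to0$, and their logarithms are integrable in the limit. This is because $2b_{ev}\ge\min(|\log w_e/w_v|,1/\theta)$. Second, moving the root by one step changes the weighted ensemble by $O(\theta)$ in total variation. This is because $|w_v^\theta-w_{v'}^\theta|\le\theta(w_v^\theta b_{ev}+w_{v'}^\theta b_{ev'})$ for $e=(v,v')$.

\subsection{The limiting propagator}

Put
\begin{equation}
\sigma(x)=\tfrac12\log s(x),\qquad \phi(y)=\tfrac12\log\lambda_2(S_y),\qquad
\Delta_y=\sum_{x\sim y}\Big(n_{xy}-\frac1{2d}\Big)\sigma(x).
\end{equation}
We subtract a common constant from $\sigma$ and $\phi$, so that $\sigma$ vanishes at a reference site at or next to the root. The quantity $\Delta_x$ is defined in the same way with the sublattices exchanged.

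If $\omega$ differs from $W$ on finitely many links, we write
\begin{equation}\label{pdef}
p(\omega)=\det\big(1+G(\omega-W)\big),\qquad G^\omega=\big(1+G(\omega-W)\big)^{-1}G .
\end{equation}
We call $\omega$ a \emph{rotation} of $W$ if each $\omega_e$ lies in the same component of ${\rm O}(N)$ as $W_e$.

\begin{proposition}\label{limit}
If Theorem~\ref{main} is false, there are random fields $W,G,n,\sigma,\phi$ on $\Z^d$ with the following properties and their counterparts under $A\leftrightarrow B$. Their law is invariant under even translations, up to the constant in $\sigma$ and $\phi$.
\begin{enumerate}
\item[(i)] $WG=1$ and $GW=1$. Moreover $p(\omega)\ge0$ for all rotations $\omega$.
\item[(ii)] Almost surely, if a polynomial with integer coefficients in the entries of $W$ and $G$ vanishes, then it also vanishes at $(\omega,G^\omega)$ for all rotations with $p(\omega)\ne0$.
\item[(iii)] $n_e\ge0$ and $\sum_{e\ni v}n_e=1$ at every site. If $\tau_e<0$, then $n_e=0$.
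\item[(iv)] The differences $\sigma(x)-\phi(y)$ are integrable. For some $a>0$, $\E\big(\|G(x,y)\|e^{\phi(y)-\sigma(x)}\big)^a\le C$ uniformly in $x$ and $y$.
\item[(v)] $\E\Delta_x+\E\Delta_y\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition the root to lie in $A$, take it as the origin, and let $\theta\to0$. By Eq.~\eqref{grad} the differences of $\sigma$ are tight. By Lemma~\ref{prop}(b) so is $\sigma(x)-\phi(y)$, and by Lemma~\ref{prop}(a) so is $G(x,y)$. We pass to a limit in law along a subsequence. The limit is invariant because moving the root costs only $O(\theta)$.

In the limit $\varepsilon_y=0$, so that
\[
{\rm Prob}\big(\lambda_2(S_y)<t^2\tr S_y\big)\le Ct^{1/4}+{\rm Prob}\big(\min_{x\sim y}s(x)\le t^{1/4}\tr S_y\big).
\]
Together with Eqs.~\eqref{grad} and \eqref{master} this proves (iv). Property (iii) follows from Eq.~\eqref{cons} and $\delta\to0$.

For (v), note that $b_{ev}$ tends to $|\log w_e/w_v|$. By (iii), the sum on the left of Eq.~\eqref{transport} tends to $\Delta_v$. We apply Fatou's lemma to its positive terms and uniform integrability to the terms $n_eb_{ev}$. The root lies on each sublattice with probability $1/2+O(\theta)$, so (v) follows.

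Since the ratios on each sublattice are tight, $s(x)s(y)\to0$ for all fixed $x$ and $y$. In particular $ms(v)\to0$, which gives $WG=1$ and $GW=1$. The finite rank formula for a change of links is unaffected by the rescaling $R_A\to R_A/w$, $R_B\to wR_B$. If $w$ is the weight of the root, both rescaled blocks tend to zero on every finite set. In the limit the formula therefore reduces to Eq.~\eqref{pdef}, wherever $p\ne0$.

Let $\omega$ be obtained by drawing finitely many links anew from their conditional Gibbs distribution. Given $(W,G)$, it has a density that is bounded above and below. By ($*$), the pairs $(W,G)$ and $(\omega,G^\omega)$ are exchangeable in the limit. A polynomial that is nonzero at the first pair is almost surely nonzero at the second. By exchangeability the converse also holds, which proves (ii).

Finally, the plane spanned by $G(\cdot,y)$ on the neighbors of $y$ is dominated, by Eq.~\eqref{close}. By exchangeability the same is true for $G^\omega$ and almost all rotations $\omega$. By Lemma~\ref{planes}(a), $p$ keeps its sign when one link of such an $\omega$ is rotated. Changing the links one at a time, we find that $p$ has the same sign at almost every pair of rotations. Since $p(W)=1$, this completes the proof of (i).
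\end{proof}

\section{Determinants without Sign Changes}\label{sec:frozen}

We show that the fields of Proposition~\ref{limit} satisfy $\E\Delta_y>0$. By symmetry $\E\Delta_x>0$ as well, which contradicts (v).

Let $X\subset A$ be finite, and let $Y$ be the set of its neighbors. Let $\partial$ be the set of sites of $Y$ that have a neighbor outside $X$. The other sites of $X\cup Y$ are called \emph{inner}. We vary only the links at $X$, so that
\begin{equation}\label{CB}
p(\omega)=\det(G_{XY}\,\omega_{YX}).
\end{equation}
Statements about $G^\omega$ refer to points with $p(\omega)\ne0$. At an inner site $y$, the columns of $G^\omega(\cdot,y)$, restricted to the neighbors of $y$, span a plane $Z_y(\omega)$. This plane does not depend on the links at $y$. As a function of these links, $p$ is proportional to $q_{Z_y(\omega)}$. The same holds at the sites of $X$.

\subsection{Dominant links and lines}

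A \emph{domain} $\cD$ is a product over the links at $X$ on which $p\ge0$. Each factor is either the component of ${\rm O}(N)$ that contains $W_e$, in which case $e$ is called \emph{orthogonal}, or the ball $\|\omega_e\|\le1$, in which case $e$ is called \emph{released}. The rotations form a domain $\cD_0$.

On a domain all the planes $Z_v(\omega)$ are dominated. Moreover the form that defines $\tau_e(\omega)$ is semidefinite, by Lemma~\ref{planes}(a) for two legs. By Lemma~\ref{planes}(d), released links have $\tau_e\le0$ on $\cD$. Conversely, an orthogonal link with $\tau_e\le0$ on $\cD$ can be released.

The polynomial $p$ is affine in each row of $\omega_e$. For a released link we may average over the signs of these rows, which gives
\begin{equation}\label{zero}
p(\omega)\le2^N\,p(\omega)\big|_{\omega_e=0}.
\end{equation}
In particular, $p>0$ at the point $W^*$ that is obtained from $W$ by setting all released links to zero. Hence every inner site has an orthogonal link.

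\begin{lemma}\label{dom}
At an inner site $v$ one of the following holds.

($\alpha$) One orthogonal link has $\tau\ge0$ on $\cD$, all other links have $\tau\le0$ on $\cD$, and no link has $\tau\equiv0$.

($\beta$) There are two links $e,f$ such that, throughout $\cD$, $\|G^\omega_e\|\ge1/2$, $\|G^\omega_f\|\ge1/2$, and $G^\omega$ vanishes on the other links at $v$. If both are orthogonal, then $\tau_e=-\tau_f$. If $f$ is released, then $\tau_e\ge0$.
\end{lemma}

\begin{proof}
Call $e$ \emph{strictly dominant} at $\omega$ if the forms $|\psi_e|^2-|\psi_f|^2$, $f\ne e$, are positive definite on $Z_v(\omega)$. Suppose that this happens at some point. By analyticity these forms are then nonsingular on a dense open subset of $\cD$.

Let $e$ be strictly dominant at $\omega$. Let $\omega'$ be a point of this subset that differs from $\omega$ on one link, by a matrix of rank at most two. Since $N\ge3$, the resolvent identity shows that $Z_v(\omega)$ and $Z_v(\omega')$ have a nonzero vector in common. The leg that dominates $Z_v(\omega')$ must therefore be $e$, and it is strictly dominant. Plane rotations and small changes of rank one connect any two interior points of $\cD$. A small change of the starting point puts all intermediate points in the dense open subset. Hence $e$ dominates $Z_v(\omega)$ on all of $\cD$.

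The inequalities in ($\alpha$) now follow from the triangle inequality. A strictly dominated plane is not rigid, so no $\tau$ vanishes identically, by Lemma~\ref{planes}(b). It follows that $e$ is not released.

Now suppose that no link is ever strictly dominant. At each $\omega$ the dominant leg $e$ then has $|\psi_e|=|\psi_f|\ne0$ for some $f$ and some $\psi\in Z_v(\omega)$. At this vector the nonnegative function $|\psi_e|-|\psi_f|$ vanishes to second order. Since it bounds the length of all other legs, they vanish on the whole plane. By analyticity the pair $\{e,f\}$ does not depend on $\omega$. For $v\in B$, the bounds on the norms follow from $\omega_eG_e^\omega+\omega_fG^\omega_f=1$, applied to the vector that gives $\psi$. The case $v\in A$ is symmetric. The statements about $\tau$ follow by comparing $|\psi_e|$ and $|\psi_f|$.
\end{proof}

From now on $\cD$ is a domain in which no further link can be released. We call a link \emph{neutral} if $\tau_e(W)=0$, or if $\tau_e$ takes both signs on $\cD$. In the first case the semidefinite form that defines $\tau_e$ vanishes, so that $\tau_e\equiv0$ on $\cD_0$ by (ii).

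Apply Lemma~\ref{dom} to $\cD_0$ in the first case and to $\cD$ in the second. At each inner endpoint of a neutral link we find ($\beta$), and the second link is neutral of the same kind. The neutral links therefore form \emph{lines}, which are closed or end in $\partial$. Different lines share no inner site. The remaining links at the inner sites of a line are its \emph{side links}, and they have $G_e=0$.

By the maximality of $\cD$ there are two kinds of inner sites. Either the site lies on a line of the second kind, and its two neutral links are its only orthogonal links. Or it has exactly one orthogonal link, which has $\tau\ge0$ on $\cD$ and is called a \emph{dimer}.

\begin{lemma}\label{flat}
If $x$ and $y$ are inner sites of the same open line, then $\|G(x,y)\|\ge1/2$.
\end{lemma}

\begin{proof}
Write the line as $y_0,x_1,y_1,\dots,x_k,y_k$. We show by induction on $l$ that $G^\omega(x',y_i)=0$ on $\cD_0$ whenever $(x',y_j)$ is a side link at an inner $y_j$ and $|i-j|\le l$. For $l=0$ this is ($\beta$).

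Suppose that it holds for $l$. Then $\omega G^\omega=1$ transports $G^\omega(\cdot,y_j)$ isometrically from $x_{j+1}$ to $x=x_{j+l+1}$, so that $\|G^\omega(x,y_j)\|\ge1/2$. In particular $x\ne x'$. A rotation of a side link $(x,y')$ changes $G^\omega(x',y_j)$ by $-G^\omega(x',y')\,\delta\omega\,G^\omega(x,y_j)$. This must vanish for all rotations, so $G^\omega(x',y')=0$. The entry $(x',x)$ of $G^\omega\omega=1$ now gives $G^\omega(x',y_{j+l+1})=0$. The other direction is treated in the same way. The lemma was obtained in the course of the induction.
\end{proof}

Starting from $W$, set to zero the released links that end in $\partial$. By Eq.~\eqref{zero} this reduces $p$ by at most a factor $C^{|\partial|}$. Next set to zero the side links of the lines of the second kind. This does not change $p$, by ($\beta$). At the resulting point $W^\circ$, the columns of the dimer sites are supported on the rows of the dimer sites. Therefore
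\begin{equation}\label{factor}
C^{-|\partial|}\le p(W^\circ)=p(W^*)\det(1+\mathcal L).
\end{equation}
Here $\mathcal L$ acts on the dimer sites of $X$. It has a block $\mathcal L_{x'x}=W_{yx'}^{-1}W_{yx}$ for every released link $(x,y)$ whose endpoint $y$ is inner and carries the dimer $(x',y)$.

The same factorization holds if the blocks of $\mathcal L$ are replaced by arbitrary contractions. The determinant $\det(1+\mathcal L)$ is nonnegative for all of these choices.

\subsection{Absence of cycles}

Direct every link of $\Z^d$ from $A$ to $B$, and also from $B$ to $A$ if $\tau_e\ge0$. We claim that no finite strongly connected subgraph $H$ has a site with three links.

We first show that $G(x,y)\ne0$ if there is a directed path from $y$ to $x$. If $\tau_e\ge0$, then $G_e$ is invertible. Suppose that $G(x,y)\ne0$ and that the path continues as $x\to y'\to x'$. Under rotations of the link $(x,y')$, the derivative of $G(x',y)$ is $-G(x',y')\,\delta\omega\,G(x,y)$. This is not always zero, so $G(x',y)\ne0$ by (ii).

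Thus $G_e\ne0$ on all links of $H$, and $H$ contains no side link. Choose $X$ so large that all sites of $H$ are inner. If $H$ meets a line, it is contained in that line. Otherwise $H$ is a single dimer, or it corresponds to a strongly connected part of the graph of $\mathcal L$, with an irreducible adjacency matrix $\mathcal A$. Replace these blocks of $\mathcal L$ by $-t$ times a fixed rank one projection, and all other blocks by zero. This gives $\det(1-t\mathcal A)\ge0$ for $0\le t\le1$. The Perron root of $\mathcal A$ is simple, so it is at most one. Hence $\mathcal A$ describes a single cycle, and the claim follows.

In particular, distinct directed cycles of length greater than two are disjoint. Change $n$ to $1/2$ on all links of such cycles. The sum at every site is still one, because by (iii) and the claim $n$ vanishes on the other links that touch a cycle. The new occupation numbers satisfy the assumptions of the following lemma, which is proved in Appendix~\ref{appB}.

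\begin{lemma}\label{cycles}
Let $n_e\ge0$ be random, with $\sum_{e\ni v}n_e=1$ and a law that is invariant under even translations. Direct every link from $A$ to $B$, and also from $B$ to $A$ if $n_e>0$. Suppose that almost surely no finite strongly connected subgraph has a site with three links. Then almost surely the links with $n_e>0$ contain no cycle.
\end{lemma}

We conclude that there are no directed cycles of length greater than two. Hence $\mathcal L$ is nilpotent. There are also no closed lines, since $\tau_e=-\tau_f$ for consecutive links of a line would make a closed line a directed cycle. Equation~\eqref{factor} becomes
\begin{equation}\label{frozen}
p(W^*)\ge C^{-|\partial|}.
\end{equation}
Up to a surface term, a single configuration of dimers and lines accounts for the whole determinant $p(W)=1$. In this sense the determinant is frozen.

\subsection{Growth of the local condensate}

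We compare Eq.~\eqref{frozen} with a minor of $W$ that is exponentially large in the volume. A \emph{row} consists of a site of $B$ and a color index. The following lemma is proved in Appendix~\ref{appC}.

\begin{lemma}\label{minor}
There is $c_0>0$ with the following property. For arbitrarily large $r$ there is a parallelepiped $X\subset A$ with $r^d$ sites and $|\partial|=O(r^{d-1})$, and a set $I$ of $Nr^d$ rows in $Y$, such that
\begin{equation}\label{big}
\E\log|\det W_{IX}|\ge c_0r^d
\end{equation}
in the ensemble \eqref{gibbs}, conditionally on the links that do not touch $X$. The same holds for the images of $(X,I)$ under translations and under $v\to-v$.
\end{lemma}

Equation~\eqref{big} carries over to the limiting law. This follows from ($*$), because the logarithm of a nonzero polynomial is square integrable and upper semicontinuous. We use this $X$, and define
\begin{align}
\Xi&=\max_{x\in X,\,y\in Y}\|G(x,y)\|e^{\phi(y)-\sigma(x)},\nonumber\\
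\mathcal E&=\sum_{y\in\partial}\Big[\log(r+\Xi)+\max_{x\sim y,\ y'\sim x}|\sigma(x)-\phi(y')|\Big].
\end{align}
By (iv), $\E\,\mathcal E=O(r^{d-1}\log r)$. For a set $J$ of rows we write $\phi(J)$ for the sum of $\phi$ over $J$.

Expand $p(W^*)$ in Eq.~\eqref{CB} in minors of $G$. A site $x\in X$ that is not on a line has $n=1$ on its dimer $(x,y)$, and it contributes the $N$ rows of $y$. An open line $y_0,x_1,\dots,x_k,y_k$ contributes all but $N$ of the rows of $y_0,\dots,y_k$. The number of choices for the line is polynomial in $k$, and its coefficients are at most $(k+1)^{N/2}$, the square root of the largest possible Gram determinant of its columns. There are $O(|\partial|)$ lines. By Eq.~\eqref{frozen}, one of the resulting sets $J$ therefore satisfies
\begin{equation}\label{GJ}
\log|\det G_{XJ}|\ge-C\mathcal E .
\end{equation}

On a line, $n$ vanishes on the side links. Hence $\sum_i\sum_yn_{x_iy}\phi(y)$ equals $\sum_j\phi(y_j)$ minus a convex combination of $\phi(y_0)$ and $\phi(y_k)$. Lemma~\ref{flat} gives $\phi(y_j)\le\sigma(x_i)+\log2\Xi$ for every inner $y_j$ and every $i$. Take $i=1$ and $i=k$. On each omitted row, including rows at the ends, $\phi$ is then at most $\min(\phi(y_0),\phi(y_k))$, up to a multiple of the terms of $\mathcal E$ at $y_0$ and $y_k$. Therefore
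\begin{equation}\label{phiJ}
\phi(J)\ge N\sum_{x\in X}\sum_{y\sim x}n_{xy}\phi(y)-C\mathcal E .
\end{equation}

Now consider $P=W_{YX}G_{XY}$, for which $\det P_{IJ}=\det W_{IX}\det G_{XJ}$. Because $WG=1$, the inner rows of $e^{-\phi}Pe^{\phi}$ are unit vectors. A row at $y\in\partial$ has length at most $C|Y|^{1/2}\,\Xi\max_{x\sim y}e^{\sigma(x)-\phi(y)}$. Hadamard's inequality gives $\log|\det P_{IJ}|\le\phi(I)-\phi(J)+C\mathcal E$. With Eqs.~\eqref{GJ} and \eqref{phiJ} we obtain
\begin{equation}\label{final}
\log|\det W_{IX}|\le\Big[\phi(I)-N\sum_{x\in X}\sigma(x)\Big]+N\sum_{x\in X}\sum_{y\sim x}n_{xy}\big(\sigma(x)-\phi(y)\big)+C\mathcal E .
\end{equation}

By invariance, $\E\sigma(x)=h\cdot x$ and $\E\phi(y)=h\cdot y+h_0$ for a vector $h$ and a number $h_0$. The bracket in Eq.~\eqref{final} has mean $h\cdot\ell_I+Nr^dh_0$, where $\ell_I$ is the sum of the positions of the rows of $I$ minus $N\sum_{x\in X}x$. Reflecting $(X,I)$ if necessary, we may assume that $h\cdot\ell_I\le0$. Invariance also gives
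\[
\E\sum_{y\sim x}n_{xy}\big(\sigma(x)-\phi(y)\big)=\E\sum_{x\sim y}n_{xy}\big(\sigma(x)-\phi(y)\big)=\E\Delta_y-h_0 .
\]
The average of Eq.~\eqref{final} therefore reads
\begin{equation}
c_0r^d\le Nr^d\,\E\Delta_y+O(r^{d-1}\log r).
\end{equation}
Thus $\E\Delta_y\ge c_0/N$, and in the same way $\E\Delta_x\ge c_0/N$. This contradicts Proposition~\ref{limit}(v) and proves Theorem~\ref{main}.\qed

\section{Conclusions}\label{sec:concl}

We have shown that the quenched condensate of staggered quarks in the vector representation of $\SO(N)$, $N\ge3$, is bounded away from zero on large even lattices, for all $d\ge2$ and every continuous plaquette action. For two-color QCD with adjoint quarks, this answers the question of Ref.~\cite{KVZ} at the level of the order parameter: in two dimensions it survives the thermodynamic and chiral limits.

The constant $c$ comes from compactness arguments and depends on the coupling. The theorem therefore says nothing about the continuum limit, or about lattices with one short side.

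A nonzero quenched spectral density can be due either to Goldstone modes or to localized states \cite{MS}, and our proof does not distinguish between them. It also does not give the divergence that is predicted in two dimensions \cite{Gade}.

For complex and pseudo-real quarks, a zero eigenvalue has codimension larger than one, and the estimate of Lemma~\ref{res} is not available. For adjoint quarks with three or more colors the determinant is real. The gauge group is then no longer transitive on the sphere, so that Lemma~\ref{planes} would have to be replaced.

\appendix

\section{Determinants of Sums of Rotations}\label{appA}

In this appendix we prove Lemma~\ref{planes}. After reflecting some legs, we may assume that all $W_e$ range over $\SO(N)$. We write $Z_e$ for the blocks of a basis of $Z$.

\subsection{Two legs}

If $M_1$ and $M_2$ have no common kernel, then $M_1^TM_1$ and $M_2^TM_2$ can be diagonalized simultaneously. After a change of basis and two rotations we have $M_1={\rm diag}(a_i)$ and $M_2={\rm diag}(b_i)$. For diagonal $T$ the determinant of $M_1+TM_2$ is $\prod_i(a_i+T_ib_i)$.

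If $|b_1|>|a_1|$, this product takes both signs on the ball. Conversely, $\det(1+T)\ge0$ for every contraction $T$. This proves (d).

Suppose that $|b_1|>|a_1|$ and $|b_2|<|a_2|$. Choose signs $T_i$ with product one such that no factor vanishes. Reversing both $T_1$ and $T_2$ reverses the sign of the determinant. Hence, if the determinant does not take both signs on $\SO(N)$, then $M_1^TM_1-M_2^TM_2$ is semidefinite.

\subsection{A count of dimensions}

For $\psi\ne0$ the set $\{u:u\psi=0\}$ has codimension $N-1$ if $\psi$ has exactly two nonzero legs and they have equal length. It has codimension at least $N$ otherwise. Indeed, with three or more nonzero legs the map $u\mapsto u\psi$ is a submersion unless the $W_e\psi_e$ are collinear, and that condition has codimension at least $2N-2$.

It follows that the set of $u$ that are not injective on a subspace of dimension $j\le N$ has codimension at least $N-j+1$ if the subspace is not rigid. If it is rigid, the codimension is at least $N-j$.

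For a rigid $N$-plane, $uZ$ is equivalent to $1-O$, where $O$ ranges over one component of ${\rm O}(N)$. This matrix is always singular if and only if $\det O=(-1)^{N+1}$. In that case we call the plane \emph{singular}. For almost all such $O$ the kernel and the cokernel of $1-O$ are spanned by the same unit vector $\hat a$, and the adjugate of $1-O$ is a positive multiple of $\hat a\hat a^T$. This proves the second statement of (a).

\subsection{Proof of (a) and (b)}

Let $Z$ be dominated by $e$. If the other $W_f$ are multiplied by $t\in[0,1)$, the determinant never vanishes and so has a fixed sign. Letting $t\to1$, we see that $q_Z$ does not take both signs.

Conversely, suppose that $q_Z$ does not take both signs. Rigid planes are dominated, so we may assume $q_Z\not\equiv0$. By the case of two legs, each $Q_e$ is semidefinite on $Z$ for almost all $u$, and hence for all $u$.

Let $u\psi=0$ with $0\ne\psi\in Z$. The vectors $\pi_e=W_e\psi_e$ form a closed polygon. Since $Q_e(\psi)=0$, the vector $\psi$ is in the kernel of $Q_e$, which means that
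\begin{equation}\label{coker}
\sum_fZ_f^TW_f^T\pi_e=0\qquad\text{for every }e .
\end{equation}
This remains true if any $W_f$ is multiplied from the left by a rotation that fixes $\pi_f$. We conclude that $Z_f=0$ if $\pi_f=0$. Since $N\ge3$, we also conclude that $Z_f$ has rank one if $\pi_f\ne0$ is not parallel to some $\pi_e$.

If the polygon is not collinear, all $Z_f$ thus have rank at most one. Then $q_Z$ is a sum of terms that are linear in $N$ different links, and its Haar average is zero. This contradicts our assumptions. All closed polygons are therefore collinear. Lengths that satisfy the strict polygon inequalities can be arranged in a closed polygon that is not collinear. Hence every $\psi\in Z$ has a leg that is at least as long as all others together.

The unit sphere of $Z$ is connected. Either the same leg works for all $\psi$, and $Z$ is dominated, or two legs work for the same $\psi$. In the second case these legs have equal length and the others vanish. This polygon can be closed, so Eq.~\eqref{coker} gives $Z_f=0$ for all other legs. The semidefiniteness of $Q_e$ then says that $Z$ is dominated. This proves (a).

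For (b), the Haar average of $Q_e=0$ is $|\psi_e|^2=\sum_{f\ne e}|\psi_f|^2$. Together with domination, this forces every $\psi\ne0$ to have exactly two nonzero legs of equal length, one of which is $e$. A vector space is not a finite union of proper subspaces, so the second leg is the same for all $\psi$.

\subsection{Proof of (c)}

Since $q_Z$ takes both signs, the points where it changes sign are not contained in an algebraic set of codimension two. Indeed, the complement of such a set is connected.

We first treat an exceptional case. Suppose that $Z$ meets a singular rigid plane $\mathcal R$ in a hyperplane. Let $\hat b$ be the unit normal of this hyperplane in $\mathcal R\cong\R^N$, and let $\zeta\in Z\setminus\mathcal R$. Use an overall rotation to fix the first link of $\mathcal R$. The form of the adjugate shows that, almost everywhere and up to a factor of constant sign,
\begin{equation}\label{exc}
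q_Z=(\hat a\cdot\hat b)(\hat a\cdot u\zeta),\qquad \hat a\cdot u\zeta=\hat a\cdot\zeta_0+\sum_f\hat a\cdot W_f\zeta_f .
\end{equation}
Here $\zeta_0$ is a fixed vector, and $f$ runs over the legs on which $\mathcal R$ vanishes. The direction $\hat a$ can be varied freely. If all these $\zeta_f$ vanish and $\zeta_0$ is parallel to $\hat b$, then $q_Z$ has one sign, which is excluded. Otherwise each of the two factors in Eq.~\eqref{exc} changes sign at a point where the other is nonzero. Where the first factor is nonzero, $u$ is injective on $Z\cap\mathcal R$. Where the second is nonzero, $u(Z+\mathcal R)=\R^N$.

Now consider $Z_-$. If it is not rigid, $u$ is injective on it outside a set of codimension two, and the first assertion follows. If it is rigid, it lies in a singular rigid plane, and we are in the exceptional case.

For two legs the second assertion is dual to the first. Put $Z^*=\{(\psi_1,-\psi_2):\psi\in Z^\perp\}$. By the identity for complementary minors, $q_{Z^*}=\pm q_Z$. Moreover $uZ_+=\R^N$ if and only if $u$ is injective on $Z_+^*$, which is a hyperplane of $Z^*$.

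For more legs, there is a link $e$ such that $q_Z$ takes both signs as a function of $W_e$, for an open set of values of the other links. In particular $Z_e\ne0$. Suppose that $\psi\mapsto(\psi_e,\sum_{f\ne e}W_f\psi_f)$ is injective on $Z_+$ for some values of the other links. It is then injective for almost all values, and we apply the case of two legs to its image. Otherwise no $u$ is injective on $Z_+\cap\{\psi_e=0\}$. By the count of dimensions this space is a singular rigid $N$-plane $\mathcal R$. Then $Z_+=Z+\mathcal R$, and we are again in the exceptional case.

\section{Invariant Fractional Matchings}\label{appB}

In this appendix we prove Lemma~\ref{cycles}. For a set $\mathcal S\subset\{\pm e_\mu\}$, consider the links $(x,x+e)$ with $x\in A$ and $e\in\mathcal S$. Let $\Z_{\mathcal S}$ be the connected component of the origin in this graph. It is periodic under the lattice generated by $\mathcal S-\mathcal S$, whose rank we call $k$.

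Suppose that the lemma is false. Choose a minimal $\mathcal S$ for which $\Z_{\mathcal S}$ carries an invariant law that satisfies the assumptions and has cycles in the support of $n$. We may take this law to be ergodic. Then $\bar n_e=\E n_e>0$ for every link of $\Z_{\mathcal S}$, since a direction with mean zero could be removed from $\mathcal S$. Because there are cycles, $|\mathcal S|\ge3$.

Consider the part of $\Z_{\mathcal S}$ over a $k$-dimensional cube of side $r$. Order its strongly connected components so that all arrows between different components point forward. Let $t(v)$ be the fraction of sites in the components up to and including that of $v$. Then $t(x)\le t(y)$ on every link, with equality if $n_e>0$.

The flow $j=\bar n-n$ has zero divergence. Let $\lambda\ge0$ be a fixed smooth function with compact support in the open unit cube, rescaled by $r$. Summation by parts gives
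\begin{equation}\label{BV}
\sum_{e=(x,y)}\lambda(y)\,\bar n_e\,|t(y)-t(x)|=-\sum_{e=(x,y)}j_e\,t(x)\big(\lambda(y)-\lambda(x)\big).
\end{equation}
The right hand side is $O(r^{k-1})$. After rescaling, the functions $t$ therefore have locally bounded variation, and a subsequence converges in $L^1$. By the ergodic theorem, the rescaled $j$ tends weakly to zero for each direction of the links. The right hand side of Eq.~\eqref{BV} is thus $o(r^{k-1})$ along the subsequence, so the limit of $t$ is constant.

By the definition of $t$, one component then contains all but a vanishing fraction of the sites. It contains a site together with all its neighbors, of which there are at least three. This contradicts the assumption.

\section{A Minor with Exponential Growth}\label{appC}

In this appendix we prove Lemma~\ref{minor}. Match each $x\in A$ with $x+e_1\in B$. The matrix $W_{X+e_1,X}$ is block triangular with orthogonal diagonal blocks. We absorb these blocks in the columns. Its inverse is then a sum over directed paths in $X$. The steps $x\to x'$ have $x'-x=-2e_1$ or $x'-x=-e_1\pm e_\mu$ with $\mu\ge2$. The weight of a step is $-W_{x'+e_1,x}W_{x+e_1,x}^{-1}$. We condition on the matched links, so that each step carries its own random orthogonal matrix.

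Put $b_1=e_2-e_1$. Put $b_2=-e_2-e_1$ if $d=2$ and $b_2=e_3-e_1$ if $d\ge3$. Extend $b_1,b_2$ to a basis of the lattice $A$, and let $X$ be the set of points with coordinates in $[0,r)$. For $d=2$ the steps are $b_1$, $b_2$ and $b_1+b_2$. For $d\ge3$ every step other than $b_1$ and $b_2$ strictly lowers $x_1+x_2+x_3$, which $b_1$ and $b_2$ preserve. The path sums are therefore block triangular with respect to the $r^{d-2}$ planes parallel to $b_1$ and $b_2$, and we can treat each plane separately. We use the coordinates along $b_1$ and $b_2$.

Let $\ell\ge4$, $r=L\ell$ and $k=r/4$ be integers. For $0\le i<k$ and $0\le l\le L$ put
\[
x_{li}=(l\ell,\;l+2i).
\]
The set $I$ is obtained from the rows of $X+e_1$ as follows. In every plane and for every $i$, we replace the first row of $x_{0i}+e_1$ by the first row of $x_{Li}+e_1$.

Let $\mathcal M_l$ be the $k\times k$ matrix whose entry $(j,i)$ is the $(1,1)$ color component of the sum over paths from $x_{li}$ to $x_{Lj}$. All sites of a path except the last must lie in $X$, and $\mathcal M_L=1$. By the Schur complement formula, $|\det W_{IX}|$ is the product of $|\det\mathcal M_0|$ over the planes.

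Let $O_i$ be the weight of the step $x_{l+1,i}-b_1\to x_{l+1,i}$. A path uses at most one of these $k$ steps. Hence $\mathcal M_l$ is affine in $O_0,\dots,O_{k-1}$ jointly. Its determinant has total degree at most $k$ in these matrices, and degree at most $N$ in each.

Multiply $\det\mathcal M_l$ by $\prod_i(O_i)_{11}$ and take the Haar average over the $O_i$. Only the part that is linear in every $O_i$ survives, and the result is
\begin{equation}\label{coef}
N^{-k}\det\mathcal M_{l+1}\det\mathcal H_l .
\end{equation}
Here $(\mathcal H_l)_{ji}$ is the $(1,1)$ component of the sum over paths from $x_{li}$ to $x_{l+1,j}-b_1$. By Eq.~\eqref{poly}, a polynomial $P$ in one link satisfies $\E\log|P|\ge\log|\int P\,O_{11}|-C$. Applying this to the $O_i$ one after the other gives
\begin{equation}\label{rec}
\E\log|\det\mathcal M_l|\ge\E\log|\det\mathcal M_{l+1}|+\E\log|\det\mathcal H_l|-Ck ,
\end{equation}
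with $C$ independent of $\ell$.

The second coordinate never decreases along a path, so $\mathcal H_l$ is triangular. A path that contributes to a diagonal entry raises this coordinate exactly once. There are $\ell$ places where it can do so by a step $b_2$. The links of these steps are parallel and are displaced from each other by multiples of $b_1$, so they share no plaquette. Given all other links, the diagonal entry is thus a constant plus a sum of $\ell$ independent variables.

Each of these variables is one coordinate of a random unit vector in $\R^N$ with a bounded density on the sphere. For $N\ge3$ such a coordinate has a bounded density. If independent variables have densities bounded by $C$, the density of a sum of $\ell$ of them is at most $C\sqrt{2/\ell}$ \cite{Rog}. Therefore
\[
\E\log|(\mathcal H_l)_{ii}|\ge\tfrac12\log\ell-C .
\]
We fix $\ell$ so large that the last two terms of Eq.~\eqref{rec} add up to at least $k$. Summing over $l$ and over the planes gives Eq.~\eqref{big} with $c_0=1/(4\ell)$. The argument uses only the two properties of the measure listed in Section~\ref{sec:model}, so it also applies to translated and reflected copies of $(X,I)$.

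\end{document}
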